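# On Distortionary SynthID-Text: Deep Fair-Coin Tournaments Sample at Temperature $\log_3 N$ to First Order

Claude

*Autonomous unpublished manuscript*

## Abstract

SynthID-Text selects each token by a knockout tournament. With two competitors per match, the tournament preserves the distribution of the language model. With $N\ge3$ competitors, it trades text quality for detectability. We determine this trade-off for independent Bernoulli(0.5) $g$-values and depth at least $32\ln V$, where $V$ is the number of candidate tokens.

For every next-token distribution, the output law is within KL divergence $O_N(1+\sqrt I)$ of the model at temperature $\log_3N$, where $I\le\ln V$ is the mutual information between token and key. Both the temperature and the square root are optimal. It follows that no watermark with the same or lower log-perplexity on that distribution has mutual information above $I+O_N(1+\sqrt I)$.

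A training-free score that reads only the $g$-values of the observed token recovers the fraction $\eta=0.7679\ldots$ of this optimum, up to $O_N(1+I^{3/4})$. For $N\ge4$, no such score, trained or not, can guarantee a larger fraction. The two-competitor tournament at a raised temperature loses only a logarithmic term. These bounds are informative when the entropy of the output is large.

## 1 Introduction

Generative watermarking makes the output of a large language model (LLM) identifiable by correlating its tokens with a secret key [1, 8]. A non-distortionary watermark can carry no more evidence than the entropy of the model. A provider who needs more must distort the model, and would like to know how much evidence a given loss of quality buys.

**SynthID-Text** [3] covers both cases with one algorithm, *Tournament sampling*. Matches between $N=2$ candidates give the non-distortionary mode, and larger matches give the distortionary mode. In experiments, the latter has a better trade-off between detectability and log-perplexity than the Soft Red List watermark [3].

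Omidi, Dong and Wang [11] study how the detectability of SynthID-Text depends on the number of layers. They treat the non-distortionary mode and list the distortionary mode as their first direction for future work. Other multi-layer analyses [4, 6] also concern the non-distortionary mode, where the token probabilities form a martingale across layers. For $N\ge3$, each layer adds a bias that depends on all earlier layers. *To our knowledge, even the distribution from which a deep distortionary tournament samples has not been identified.*

**Theoretical Findings.** Fix $N\ge3$, use Bernoulli(0.5) $g$-values, and let the depth be at least $32\ln V$.

1. For every next-token distribution, the tournament samples at temperature $\log_3N$, up to a KL error of order one plus the square root of the output entropy. This error order is sharp, and no other temperature works (Theorems 1 and 2).
2. Up to the same error, no watermark of equal or lower log-perplexity gives more evidence per token to a detector that knows the model (Corollary 1).
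3. To first order, a fixed score that needs neither the model nor training recovers the fraction
$$\eta=\frac{7\ln7-16\ln2}{3\ln3}=0.7679\ldots$$
of that evidence. For $N\ge4$, the ideal Bayesian score does no better in the worst case (Theorems 3 and 4).

**Implications.** In the same setting:

1. **Quality has a phase transition in the match size.** On a Zipf law with exponent $s$, the log-perplexity stays bounded as $V\to\infty$ if $N<3^s$. If $N>3^s$, it is asymptotic to that of a uniformly random token (Corollary 2).
2. **To first order, larger matches offer no better trade-off than raising the temperature.** The two-competitor tournament at a raised temperature attains the optimal trade-off with a model-free score. On some distributions it gives asymptotically 30% more evidence than any score for a given $N\ge4$, at no cost in log-perplexity (Theorem 5 and Corollary 3).

## 2 Background

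### 2.1 Tournament Sampling with $N$ Competitors

Fix a context, and let $p$ be the next-token distribution. Its support $\mathcal V$ has size $V\ge2$. For each layer $\ell\le m$ and token $x$, the key supplies a bit $g_\ell(x)$. As usual, these *$g$-values* are modelled as independent fair coins (Appendix A). We write $g(x)=(g_1(x),\dots,g_m(x))$.

The tournament draws $N^m$ independent candidates from $p$. Layer $\ell$ splits the survivors into groups of $N$ and keeps one with the largest $g_\ell$ from each group, breaking ties uniformly. The last survivor $X$ is the output.

Let $p_\ell$ be the law of a survivor of layer $\ell$ given the key, with $p_0=p$, and put $G_\ell=\sum_xp_{\ell-1}(x)g_\ell(x)$. A token with bit 0 wins a match only if all $N$ competitors have bit 0. Within each bit class, the winner is distributed proportionally to $p_{\ell-1}$. This gives the recursion of [3]:
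$$p_\ell(x)=p_{\ell-1}(x)\,R_{g_\ell(x)}(G_\ell),\qquad R_1(G)=\sum_{i=0}^{N-1}(1-G)^i,\qquad R_0(G)=(1-G)^{N-1}.\tag{1}$$
The *output law* is $w=\mathbb E\,p_m$. For $N=2$, the multiplier in (1) is $1+g_\ell(x)-G_\ell$, so $w=p$.

### 2.2 Quality Metric, Score Functions, and Detection Metric

**Quality.** We use the log-perplexity $\mathrm{LP}=\mathbb E\ln(1/p(X))$.

**Evidence.** The *evidence* of a watermark is the mutual information between token and key, as in [4, 6]. For the tournament, with $H$ denoting entropy, it is
$$I=\mathbb E\ln\frac{p_m(X)}{w(X)}=H(w)-\mathbb EH(p_m)\le\ln V.$$

**Score functions.** The detectors of SynthID-Text read only the $g$-values of the observed token. A *normalized score* is a function $B(x,b)>0$ with $2^{-m}\sum_{b\in\{0,1\}^m}B(x,b)\le1$ for every $x$. The per-token likelihood ratio in the Bayesian score is an example. The *score evidence* is
$$J=\max_B\ \mathbb E\ln B(X,g(X))\le I.$$
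The maximum is attained by the exact likelihood ratio, which is the ideal Bayesian score. Thus $J$ is the KL divergence between the law of $(X,g(X))$ and the product of $w$ with $m$ fair coins.

**Detection metric.** Consider $T$ independent positions with distribution $p$, and fix the true positive rate (TPR) in $(0,1)$. By Stein's lemma [2], the least false positive rate (FPR) is $e^{-TI+o(T)}$ over all detectors. It is $e^{-TJ+o(T)}$ over detectors that read only the tokens and their own $g$-values.

### 2.3 Preliminaries

The model at temperature $\tau>0$ is $\pi_\tau(x)=p(x)^{1/\tau}/\sum_yp(y)^{1/\tau}$. For a watermark with output $X$, define its *ceiling* at temperature $\tau$ by
$$U=\mathbb E\ln\frac1{\pi_\tau(X)}=\frac{\mathrm{LP}}\tau+\ln\sum_yp(y)^{1/\tau}.\tag{2}$$
The following fact is standard; see [4] for a more general form.

**Proposition 1.** *Every watermark for $p$ whose log-perplexity is at most $\mathrm{LP}$ has evidence at most $U$.*

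Indeed, if its output is $X'$, then its evidence is at most $H(X')\le\mathbb E\ln(1/\pi_\tau(X'))\le U$.

For the tournament itself, the distance to the ceiling is
$$U-I=\mathrm{KL}(w\,\|\,\pi_\tau)+\mathbb EH(p_m).\tag{3}$$

## 3 Theoretical Analysis

We first identify the output law, then determine how much of the evidence a score can read, and finally pass to whole texts. Proofs are in Appendices B–D.

Unless stated otherwise, $N\ge3$, $\tau=\log_3N$, $\pi=\pi_\tau$, and $U$ is the ceiling at this temperature. The letters $C$ and $c$ denote positive constants that depend only on $N$, and they may change from line to line.

### 3.1 Output Distribution

**Theorem 1 (Temperature law).** *For every $p$ and every $m\ge32\ln V$,*
$$\mathrm{KL}(w\,\|\,\pi)\le U-I\le C\,(1+\sqrt I).$$

The constant depends on neither $p$, $V$ nor $m$. Combining the theorem with Proposition 1 gives the following.

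**Corollary 1 (First-order optimality).** *Let $m\ge32\ln V$. Every watermark for $p$ whose log-perplexity is at most that of the tournament has evidence at most $I+C(1+\sqrt I)$.*

**Theorem 2 (Sharpness).** *For all sufficiently large $V$:*

*(a) Some $p$ has $\mathrm{KL}(w\|\pi)\ge c\sqrt{\ln V}$ for every $m\ge33\ln V$.*

*(b) For any fixed $\tau'\ne\log_3N$, some $p$ has $\mathrm{KL}(w\|\pi_{\tau'})\ge c'\ln V$ for every $m\ge32\ln V$. Here $c'>0$ and the threshold on $V$ depend on $N$ and $\tau'$.*

In particular, the worst-case distortion $\mathrm{KL}(w\|p)$ of a deep tournament has order $\sqrt{\ln V}$ for $N=3$, and order at least $\ln V$ for $N\ge4$.

**Corollary 2 (Phase transition).** *Fix $s>0$. Let $p(x)\propto x^{-s}$ on $\{1,\dots,V\}$, and let $m\ge32\ln V$. As $V\to\infty$,*
$$\mathbb E\ln X=\begin{cases}O(1)&\text{if }N<3^s,\\ \ln V-O(\sqrt{\ln V})&\text{if }N>3^s.\end{cases}$$

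Without the watermark, $\mathbb E\ln X=O(1)$ for every $s>1$.

**Intuitive Explanation.** Suppose that one token, the leader, holds almost all the mass, and that many small tokens form a tail. If the leader draws bit 1, half of the tail keeps its mass and the other half is nearly eliminated. If the leader draws bit 0, half of the tail keeps its mass and the other half is multiplied by $N$. The tail's sum of $p_\ell(x)^\theta$ is therefore multiplied by $1/2$ or by $(1+N^\theta)/2$, with equal probability. Its logarithm has no drift exactly when $N^\theta=3$, and its random-walk fluctuations produce the square root. The proof shows that the same exponent governs every distribution, through any number of changes of leader.

### 3.2 Score Functions

For $0<a<1$, define the *prefix score*
$$B_a(b)=\sum_{k=0}^m\frac1{(k+1)(k+2)}\prod_{\ell=1}^k\bigl(1+a(2b_\ell-1)\bigr).$$
It is a normalized score and can be computed in $O(m)$ operations. It does not use $p$, $V$ or $N$.

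**Theorem 3 (A model-free score).** *For every $p$ and every $m\ge32\ln V$,*
$$J\ge\mathbb E\ln B_{3/4}(g(X))\ge\eta\,U-C\,(1+I^{3/4}).$$

**Theorem 4 (Optimality of $\eta$).** *Let $N\ge4$. There is a sequence of distributions with $V\to\infty$ such that, uniformly in $m\ge32\ln V$,*
$$I=(1+o(1))\ln V,\qquad J=(\eta+o(1))\ln V.$$

The two-competitor tournament has no such loss.

**Theorem 5 (Two competitors).** *Let $N=2$. For every $p$ and every $m\ge32\ln V$,*
$$H(p)\ge J\ge\mathbb E\ln B_{1/2}(g(X))\ge H(p)-2\ln(1+H(p))-38.$$

If we run this tournament on $\pi_{\tau'}$ in place of $p$, its ceiling at temperature $\tau'$ is $H(\pi_{\tau'})$. So at every temperature, a model-free score comes within a logarithmic term of the ceiling.

**Corollary 3.** *On the distributions of Theorem 4, the two-competitor tournament at a suitable temperature has log-perplexity no larger than that of the $N$-competitor tournament. Its score evidence is at least $1/\eta-o(1)$ times as large.*

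**Intuitive Explanation.** Return to the leader and the tail. A tail token that goes on to win has bit 1 whenever the leader does, and with probability $3/4$ otherwise. A detector that also sees the leader's bits gains $\frac38\ln3$ nats per layer. A score sees only a Bernoulli$(7/8)$ coin, which is worth $\frac78\ln7-2\ln2$ nats. The ratio is $\eta$.

### 3.3 Whole Texts

Let an arbitrary autoregressive model on at most $V$ tokens generate $T$ positions, with independent $g$-values at each position. Let $W$ be the law of the watermarked text, and $\Pi$ the law of sampling each token at temperature $\log_3N$. Let $U_t$ be the ceiling (2) for the context at position $t$.

**Corollary 4.** *Let $m\ge32\ln V$. Then $\mathrm{KL}(W\|\Pi)\le C\bigl(T+\sqrt{T\,H(W)}\bigr)$.*

*Moreover, consider the test that flags a text when the product of its $T$ scores $B_{3/4}$ is at least $1/\alpha$. Its FPR is at most $\alpha$. For every $\delta\in(0,1)$, its TPR is at least*
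$$\mathbb P\Bigl(\sum_{t=1}^T\bigl[\eta U_t-C(1+U_t^{3/4})\bigr]\ge\ln\frac1\alpha+m\sqrt{T\ln(1/\delta)}\Bigr)-\delta.$$

## 4 Discussions, Limitations and Future Work

**Where the Bayesian score saturates.** Omidi et al. [11] find that the performance of the Bayesian score levels off with depth. Theorem 5 identifies the level for $N=2$, in terms of the FPR exponent: it is the entropy of the model, up to a logarithmic term. For $N\ge3$, the level lies between $\eta U$ and $U$ to first order.

**Comparison with the Soft Red List.** A green list containing a fixed fraction $\gamma$ of the vocabulary gives evidence at most $\ln(1/\gamma)$ on the uniform distribution, where the ceiling is $\ln V$. No analogue of Corollary 1 can therefore hold for it. This agrees with the ordering observed in [3].

**Stacking a watermark on itself.** Omidi et al. propose that a watermark should withstand repeated application of its own layers. Applying each two-competitor layer $r\ge2$ times in a row, with the same $g$-values, gives (1) with $N=2^r$. In a deep tournament, this form of stacking acts as sampling at temperature $r\log_32$.

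**Limitations and Future Work.**

1. *Constants.* We have not optimized them, and our depth condition generally exceeds the default of 30 layers. The theorems describe high-entropy behaviour. They give no useful numerical bound at one or two nats per token, and we report no experiments.
2. *Scope of optimality.* Corollary 1 compares watermarks on the same next-token distribution. It does not cover schemes that steer the text toward favourable contexts, and it ignores edits and diversity across responses.
3. *Other $g$-values.* For Uniform(0,1) values, the heuristic of Section 3.1 suggests the temperature $\ln N$. We have not proved this.

## 5 Related Work

**Analyses of SynthID-Text.** Dathathri et al. [3] derive (1) and prove that the bias of a single layer grows with $N$. Omidi et al. [11] analyze the mean and Bayesian scores for $N=2$ through a normal approximation that treats the winner's $g$-values as independent. We do not use that approximation. For $N=2$, He et al. [6] show that $p_m$ converges to a point mass, so that $I$ tends to $H(p)$, and Gao et al. [4] give a geometric rate. Lemma 4(c) below is a bound of that kind for every $N$. These results control the second term of (3). The first term vanishes for $N=2$ at temperature one, and bounding it for $N\ge3$ is the main task here.

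**Trade-offs between quality and detectability.** Wouters [14] optimizes green-list watermarks under a quality constraint. Gloaguen et al. [5] derive tempered Gumbel-max sampling from a constrained optimization problem, and Gao et al. [4] characterize the entropy frontier by tempered distributions. The optimality of tempering is therefore known, and (3) parallels the split in [4] into a policy gap and a coupling gap. Our contribution is that the tournament tempers the model by itself.

**Optimal detection.** Limits for general schemes and for Gumbel-max sampling appear in [7, 9, 10]. The prefix score is an instance of the method of mixtures [12]. Lemma 1 is the Donsker–Varadhan inequality, used to control an adaptively selected index as in [13].

## 6 Conclusion

With fair-coin $g$-values and enough layers, an $N$-competitor tournament with $N\ge3$ samples at temperature $\log_3N$ to first order. This makes its trade-off between evidence and log-perplexity first-order optimal at each position. Scores recover at least 76.79% of that evidence, and for $N\ge4$ they can be limited to the fraction $\eta$. Raising the temperature and keeping two competitors avoids the loss.

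## References

[1] S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.

[2] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature* 634:818–823, 2024.

[4] Z. Gao, X. Li, F. Xu, X. Li, J. Jiang, Y. Sui and Z. Xing. Watermarking post-trained language models on the entropy frontier. arXiv:2612.22262, 2026.

[5] T. Gloaguen, R. Staab, N. Jovanović and M. Vechev. A unified framework for LLM watermarks. arXiv:2602.06754, 2026.

[6] W. He, X. Li, L. Shen, W. Su and Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428, 2026.

[7] B. Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.

[8] J. Kirchenbauer et al. A watermark for large language models. *ICML*, 2023.

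[9] T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.

[10] X. Li, F. Ruan, H. Wang, Q. Long and W. Su. A statistical framework of watermarks for large language models: pivot, detection efficiency and optimal rules. arXiv:2404.01245, 2024.

[11] R. Omidi, Y. Dong and B. Wang. On Google's SynthID-Text LLM watermarking system: theoretical analysis and empirical validation. arXiv:2603.03410, 2026.

[12] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41:1397–1409, 1970.

[13] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[14] B. Wouters. Optimizing watermarks for large language models. *ICML*, 2024.

## Appendix A. Working Hypothesis

The $g$-values are independent fair bits across tokens, layers and positions. Unwatermarked text is independent of them. This idealizes the hash function and assumes that no seed is reused.

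At a fixed position, let $\mathcal F_\ell$ be generated by the $g$-values of all tokens in layers $1,\dots,\ell$. Write $\mathbb E_\ell=\mathbb E[\,\cdot\mid\mathcal F_\ell]$ and $\varepsilon_\ell(x)=2g_\ell(x)-1$. Given $\mathcal F_m$, the output $X$ has law $p_m$. Put
$$w_\ell(x)=\mathbb P(X=x\mid\mathcal F_\ell)=\mathbb E_\ell\,p_m(x).$$
By (1), every $p_\ell(x)$ is strictly positive. Given $\mathcal F_{\ell-1}$, the variables $G_\ell$ and $1-G_\ell$ have the same law.

## Appendix B. Prerequisites

In this appendix, $N\ge2$. For any distributions $q,q'$ and any set $S$, data processing gives
$$q(S)\ln\frac1{q'(S)}\le\mathrm{KL}(q\|q')+\ln2.\tag{4}$$

**Lemma 1.** *Let $F_x>0$ be functions of the $g$-values with $\mathbb EF_x\le1$ for every $x$. Then $\mathbb E\ln F_X\le I$.*

*Proof.* By Jensen's inequality,
$$\mathbb E\ln F_X-I=\mathbb E\ln\frac{F_X\,w(X)}{p_m(X)}\le\ln\sum_xw(x)\,\mathbb EF_x\le0.\qquad\square$$

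**Lemma 2.** *If $q_0,\dots,q_m$ is a martingale of strictly positive probability vectors on $\mathcal V$, then*
$$\sum_{\ell,x}\mathbb E\,\frac{(q_\ell(x)-q_{\ell-1}(x))^2}{2-q_\ell(x)-q_{\ell-1}(x)}\le2.$$

*Proof.* The function $\varphi(y)=y+(1-y)\ln(1-y)$ satisfies $0\le\varphi(y)\le y$ and $\varphi''(y)=1/(1-y)$. By Taylor's theorem,
$$\varphi(y')-\varphi(y)-\varphi'(y)(y'-y)\ge\frac{(y'-y)^2}{2(2-y-y')}.$$
Apply this with $y=q_{\ell-1}(x)$ and $y'=q_\ell(x)$, take expectations, and sum. The linear terms vanish, and the remaining terms on the left telescope to at most 1. $\square$

**Lemma 3.** *Write $R_b^{(N)}$ for the multipliers in (1). If $2\le N'\le N$, then $\bigl(R_b^{(N)}\bigr)^{\ln N'/\ln N}\le R_b^{(N')}$ for $b\in\{0,1\}$.*

*Proof.* By continuity we may assume $1-G=e^{-a}$ with $0<a<\infty$. As functions of $y=\ln N\ge0$,
$$\ln R_0=-a(e^y-1),\qquad \ln R_1=\ln\frac{1-e^{-ae^y}}{1-e^{-a}}.$$
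Both vanish at $y=0$, and both are concave. For the second, the derivative is $z/(e^z-1)$ with $z=ae^y$, which is decreasing. Hence $(\ln R_b)/y$ is nonincreasing in $y$. $\square$

**Lemma 4.** *Let $\beta=1/(2\log_2N)\le1/2$.*

*(a) $w_\ell(x)\le p_\ell(x)^{2\beta}$.*

*(b) $\mathbb E\sum_{\ell=1}^m(1-p_{\ell-1}(X))^2\le32\,I$.*

*(c) If $m\ge32\ln V$, then $\mathbb EH(p_m)\le\mathbb E\sum_xp_m(x)^\beta\le3$.*

*Proof.* Lemma 3 with $N'=2$ gives
$$\bigl(p_\ell(x)/p_{\ell-1}(x)\bigr)^{2\beta}\le1+g_\ell(x)-G_\ell.$$
Given $\mathcal F_{\ell-1}$ and $g_\ell(x)$, the right side has mean $1+\varepsilon_\ell(x)(1-p_{\ell-1}(x))/2$. So $p_\ell(x)^{2\beta}$ is a supermartingale. Since $p_m(x)\le p_m(x)^{2\beta}$, part (a) follows.

Jensen's inequality and the bound $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$ give
$$\mathbb E_{\ell-1}\,p_\ell(x)^\beta\le p_{\ell-1}(x)^\beta\Bigl(1-\frac{(1-p_{\ell-1}(x))^2}{32}\Bigr).\tag{5}$$
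Thus
$$F_x=\Bigl(\frac{p_m(x)}{p(x)}\Bigr)^\beta\exp\Bigl(\frac1{32}\sum_{\ell=1}^m(1-p_{\ell-1}(x))^2\Bigr)$$
has mean at most 1. Part (b) follows from Lemma 1, because $\mathbb E\ln(p_m(X)/p(X))=\mathbb E\,\mathrm{KL}(p_m\|p)\ge0$.

For (c), let $y_\ell=\mathbb E\sum_xp_\ell(x)^\beta$. Using $(1-z)^2\ge1-2z$ in (5) gives $y_\ell\le\frac{31}{32}y_{\ell-1}+\frac1{16}$. Hence $y_m\le2+Ve^{-m/32}\le3$. Finally, $z\ln(1/z)\le\sqrt z\le z^\beta$ on $(0,1]$. $\square$

## Appendix C. Proofs for the Output Distribution

From now on, except in D.4, we have $N\ge3$ and $\theta=1/\tau$. Thus $N^\theta=3$ and $\beta\le\theta\le1$.

### C.1 Factorization of a Layer

Define
$$D(G)=\frac{R_1(G)^\theta+R_0(G)^\theta}2,\qquad h(G)=\frac{R_1(G)^\theta-R_0(G)^\theta}{R_1(G)^\theta+R_0(G)^\theta},\qquad\xi_\ell(x)=1+h(G_\ell)\,\varepsilon_\ell(x).$$
Then (1) becomes $p_\ell(x)^\theta=p_{\ell-1}(x)^\theta\,D(G_\ell)\,\xi_\ell(x)$. The factor $D(G_\ell)$ is common to all tokens. Put
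$$\Lambda_\ell=\sum_{i\le\ell}\ln D(G_i),\qquad L_\ell(x)=\prod_{i\le\ell}\xi_i(x),\qquad Z_\ell=\sum_xp_\ell(x)^\theta\ge1.$$
We have $p_m(x)^\theta=\pi(x)\,Z_0\,e^{\Lambda_m}L_m(x)$. Taking logarithms at $x=X$, and then expectations, gives
$$U=\mathbb E\ln L_m(X)+\bigl(\mathbb E\Lambda_m+\ln Z_0\bigr)+\theta\,\mathbb EH(p_m).\tag{6}$$
Lemma 4(c) bounds the last term. The other two are bounded in C.2 and C.3, using the following properties of the exponent $\theta$.

**Lemma 5.**

*(a) The function $h$ is increasing and Lipschitz, with $h(0)=1/2$, $h(1/2)\ge3/4$ and $h(1)=1$.*

*(b) For all $G\in[0,1]$, we have $1/2\le D(G)\le2$ and $D(G)D(1-G)\le1$.*

*(c) If $N\ge4$, there is $\kappa=\kappa(N)>0$ such that $\frac12\bigl(D(G)^{-1/4}+D(1-G)^{-1/4}\bigr)\ge1+\kappa$ for all $G$.*

*Proof.* Put $u=1-G$.

(a) We have $h=(1-r)/(1+r)$, where
$$r=(R_0/R_1)^\theta=u^{(N-1)\theta}R_1^{-\theta}.$$
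This is continuously differentiable on $[0,1]$, because $(N-1)\theta\ge2$ and $R_1\ge1$. It increases with $u$, because $R_1/R_0=\sum_{i<N}u^{-i}$. At $G=0,\frac12,1$ it equals $\frac13$, $(2^N-1)^{-\theta}$ and $0$. The middle value is at most $1/7$, since $2^N-1\ge N^{\log_37}$. The last inequality is checked directly for $N=3,4$, and follows from $2^N-1\ge N^2$ for $N\ge5$.

(b) The first claim follows from $1\le R_1\le N$ and $0\le R_0\le1$. Lemma 3 with $N'=3$ gives $2D(G)\le1+u+2u^2$. With $z=Gu\le1/4$,
$$4D(G)D(1-G)\le(1+u+2u^2)(1+G+2G^2)=4-z+4z^2\le4.$$

(c) By the AM–GM inequality and (b), the left side is at least 1. Equality requires $D(G)=D(1-G)=1$, and the last display then forces $G\in\{0,\frac12,1\}$. But $D(0)=2$ and $D(1)=\frac12$. Also $D(\frac12)<1$ by strict concavity, because $\theta<1$ and $R_0(\frac12)+R_1(\frac12)=2$. Compactness completes the proof. $\square$

### C.2 The Common Factor

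**Lemma 6.** *If $m\ge32\ln V$, then $\mathbb E\Lambda_m+\ln Z_0\le C$.*

*Proof.* By Lemma 5(b) and the symmetry of $G_\ell$, the process $\Lambda_\ell$ is a supermartingale. This settles $N=3$, where $Z_0=1$.

Let $N\ge4$. We have
$$Z_\ell=Z_{\ell-1}\,D(G_\ell)\,\bigl(1+h(G_\ell)\sigma_\ell\bigr),\qquad\sigma_\ell=\frac1{Z_{\ell-1}}\sum_xp_{\ell-1}(x)^\theta\varepsilon_\ell(x).\tag{7}$$
Independence of the signs gives $\mathbb E_{\ell-1}\sigma_\ell^2\le1/Z_{\ell-1}$.

Let $A=1+4/\kappa^2$. Let $\nu$ be the first $\ell\in\{0,\dots,m\}$ with $Z_\ell\le A$, and set $\nu=m$ if there is none. On $\{\ell\le\nu\}$, Lemma 5 and the inequality $(1+y)^{-1/4}\ge1-|y|/4$ give
$$\mathbb E_{\ell-1}Z_\ell^{-1/4}\ge Z_{\ell-1}^{-1/4}\bigl(1+\kappa-Z_{\ell-1}^{-1/2}\bigr)\ge(1+\kappa/2)\,Z_{\ell-1}^{-1/4}.$$
Since $Z_\nu^{-1/4}\le1$, summing the increments yields
$$\mathbb E\sum_{\ell\le\nu}Z_{\ell-1}^{-1/4}\le2/\kappa.\tag{8}$$

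If $|\sigma_\ell|\le1/2$, then $-\ln(1+h(G_\ell)\sigma_\ell)\le2|\sigma_\ell|$. In all cases this quantity is at most $\ln(2Z_{\ell-1})$, by (7), $Z_\ell\ge1$ and $D\le2$. Chebyshev's inequality therefore gives
$$\mathbb E_{\ell-1}\bigl[-\ln(1+h(G_\ell)\sigma_\ell)\bigr]\le\frac2{\sqrt{Z_{\ell-1}}}+\frac{4\ln(2Z_{\ell-1})}{Z_{\ell-1}}\le CZ_{\ell-1}^{-1/4}.$$
By optional stopping, (7) and (8),
$$\mathbb E\Lambda_m+\ln Z_0\le\mathbb E\Lambda_\nu+\ln Z_0\le\mathbb E\ln Z_\nu+C\le\ln A+\mathbb E\ln Z_m+C.$$
Since $\theta\ge\beta$, Lemma 4(c) gives $\mathbb E\ln Z_m\le\ln3$. $\square$

### C.3 The Token Factor

The process $L_\ell(x)$ is not a supermartingale, because the bit of $x$ influences $G_\ell$. We correct this by subtracting a martingale from its logarithm.

**Lemma 7.** *There are $\mathcal F_{\ell-1}$-measurable coefficients $0\le\lambda_\ell(x)\le Cp_{\ell-1}(x)$ such that, with*
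$$M_\ell(x)=\sum_{i\le\ell}\lambda_i(x)\varepsilon_i(x),\qquad\widetilde L_\ell(x)=L_\ell(x)\,e^{-M_\ell(x)},$$
*each $\widetilde L_\ell(x)$ is a supermartingale and $\mathbb EM_m(X)\le C\sqrt I$.*

*Proof.* **Step 1: The coefficients.** Condition on $\mathcal F_{\ell-1}$. Let $b$ and $b+d$ be the means of $h(G_\ell)$ given $g_\ell(x)=0$ and $g_\ell(x)=1$, respectively. By Lemma 5(a), we have $b\ge\frac12$ and $0\le d\le\min\{\frac12,\,Cp_{\ell-1}(x)\}$.

Set $\lambda_\ell(x)=\ln(1+2d)$. Then
$$\mathbb E_{\ell-1}\bigl[\xi_\ell(x)e^{-\lambda_\ell(x)\varepsilon_\ell(x)}\bigr]=\frac{1+b+d}{2(1+2d)}+\frac{(1-b)(1+2d)}2=1+\frac{d\,[4(1-b)(1+d)-3]}{2(1+2d)}\le1.$$

**Step 2: The correction at the winner.** Since $\varepsilon_\ell(x)$ has conditional mean zero,
$$\mathbb EM_m(X)=\sum_{\ell,x}\mathbb E\bigl[\lambda_\ell(x)\varepsilon_\ell(x)\bigl(w_\ell(x)-w_{\ell-1}(x)\bigr)\bigr].$$
Apply the Cauchy–Schwarz inequality with weights $2-w_\ell(x)-w_{\ell-1}(x)$, and then Lemma 2. Using $\lambda_\ell(x)^2\le Cp_{\ell-1}(x)$, we obtain
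$$\bigl(\mathbb EM_m(X)\bigr)^2\le4\sum_{\ell,x}\mathbb E\bigl[\lambda_\ell(x)^2(1-w_{\ell-1}(x))\bigr]\le C\sum_\ell\mathbb E\Bigl[1-\sum_xp_{\ell-1}(x)w_{\ell-1}(x)\Bigr].$$

Let $x_\ell^*$ maximize $p_{\ell-1}$, with ties broken by a fixed rule. The last bracket is at most
$$\bigl(1-p_{\ell-1}(x_\ell^*)\bigr)+\bigl(1-w_{\ell-1}(x_\ell^*)\bigr).$$
Lemma 4(a) and the inequality $1-z^{2\beta}\ge2\beta(1-z)$ bound this by $C(1-w_{\ell-1}(x_\ell^*))$, whose expectation is $C\,\mathbb P(X\ne x_\ell^*)$.

If $X\ne x_\ell^*$, then $p_{\ell-1}(X)\le\frac12$. So Lemma 4(b) gives $\sum_\ell\mathbb P(X\ne x_\ell^*)\le128I$. $\square$

### C.4 Proof of Theorem 1

Lemmas 1 and 7 give
$$\mathbb E\ln L_m(X)=\mathbb E\ln\widetilde L_m(X)+\mathbb EM_m(X)\le I+C\sqrt I.$$
Substituting this, Lemma 6 and Lemma 4(c) into (6) gives $U-I\le C(1+\sqrt I)$. The other inequality follows from (3). $\square$

### C.5 Proof of Theorem 2

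Let $\mathcal V=\{0,1,\dots,K\}$, and call $\{1,\dots,K\}$ the tail.

(a) Put $k=\lfloor\frac12\log_2K\rfloor\le\ln V$. Choose $\pi$ uniform on the tail, with $\pi(\text{tail})/\pi(0)=e^{-\sqrt k}$, and let $p\propto\pi^\tau$.

By Chernoff's bound, with probability $1-o(1)$, every string in $\{0,1\}^k$ occurs as the first $k$ bits of at least $K2^{-k-1}$ tail tokens. For any numbers $h_\ell\in[0,1]$, the $2^k$ products $\prod_{\ell\le k}(1\pm h_\ell)$ are nonnegative and sum to $2^k$. On this event, therefore, $\sum_{x\ne0}L_k(x)\ge K/2$.

Since $\frac12\le h\le1$, we also have $\xi_\ell(0)\le2^{\varepsilon_\ell(0)}$. Hence, on the same event,
$$\frac{p_k(0)^\theta}{Z_k}\le\frac{\pi(0)L_k(0)}{\sum_{x\ne0}\pi(x)L_k(x)}\le2e^{\sqrt k}\,2^{\varepsilon_1(0)+\dots+\varepsilon_k(0)}.$$
By the central limit theorem, for any fixed $A$ the left side is at most $e^{-A\sqrt k}$ with probability bounded away from zero.

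Given $\mathcal F_k$, the remaining $m-k\ge32\ln V$ layers form a tournament on $p_k$. When $p_k(0)^\theta/Z_k\le e^{-A\sqrt k}$, Theorem 1 and (4) give
$$w_k(0)\le\frac{C\sqrt{\ln V}}{A\sqrt k}\le\frac12,$$
provided that $A$ is a large enough constant. Thus $w(\text{tail})\ge c$. Since $\pi(\text{tail})\le e^{-\sqrt k}$, inequality (4) gives $\mathrm{KL}(w\|\pi)\ge c\sqrt k-\ln2$.

(b) Choose $s$ strictly between $\tau$ and $\tau'$, and let $p(x)/p(0)=K^{-s}$ on the tail. The odds of the tail are $K^{1-s/\tau}$ under $\pi$ and $K^{1-s/\tau'}$ under $\pi_{\tau'}$. These exponents have opposite signs. So for some $a>0$, either the tail or its complement is a set $S$ with $\pi(S^c)\le K^{-a}$ and $\pi_{\tau'}(S)\le K^{-a}$.

Theorem 1 and (4) give $w(S^c)\to0$. A second use of (4) gives $\mathrm{KL}(w\|\pi_{\tau'})\ge(a-o(1))\ln K$. $\square$

### C.6 Proof of Corollary 2

Put $y=\mathbb E\ln X$. Then $U=\theta sy+\ln\sum_{x\le V}x^{-\theta s}$. For every $r$, Gibbs' inequality gives
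$$I\le H(w)\le ry+\ln\sum_{x\le V}x^{-r}.$$

If $N<3^s$, choose $1<r<\theta s$. Theorem 1 gives $(\theta s-r)y\le O(1+\sqrt y)$, so $y=O(1)$.

If $N>3^s$, then $\theta s<1$ and $U\ge\theta sy+(1-\theta s)\ln V$. Take $r=1$. Theorem 1 gives $(1-\theta s)(\ln V-y)\le O(\sqrt{\ln V})$, and clearly $y\le\ln V$. $\square$

## Appendix D. Proofs for the Score Functions

Throughout this appendix, $m\ge32\ln V$.

### D.1 The Bits of the Winner

Put $n=2+I$. Let $\rho_x$ be the first $\ell\in\{0,\dots,m\}$ with $p_\ell(x)\ge1/n$, and set $\rho_x=m$ if there is none. Write $\rho=\rho_X$.

The event $\{\ell\le\rho_x\}$ belongs to $\mathcal F_{\ell-1}$, and on it $p_{\ell-1}(x)<1/n\le1/2$. So Lemma 4(b) gives
$$\mathbb E\rho\le128I.\tag{9}$$

The next lemma says that the winner collects almost all of its evidence while its mass is small.

**Lemma 8.** $\mathbb E\ln L_\rho(X)\ge U-C\sqrt n$.

*Proof.* By (6) and Lemmas 4(c), 6 and 7, we have $\mathbb E\ln\widetilde L_m(X)\ge U-C\sqrt n$.

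Let $Q_x=\widetilde L_m(x)/\widetilde L_{\rho_x}(x)$. On $\{\rho_x=k\}$ we have $\mathbb E_kQ_x\le1$. For each $k<m$, at most $n$ tokens have $\rho_x=k$. If $\rho=m$, then $Q_X=1$. Therefore
$$\mathbb E\,\frac{Q_X}{n(\rho+1)(\rho+2)}\le1+\sum_{k<m}\frac1{(k+1)(k+2)}\le2.$$
Jensen's inequality and (9) give $\mathbb E\ln Q_X\le\ln(2n)+2\ln(\mathbb E\rho+2)\le C\sqrt n$.

Finally, $\mathbb E|M_\rho(X)|\le C\,\mathbb E\rho/n\le C$. The claim follows from the identity
$$\ln L_\rho(X)=\ln\widetilde L_m(X)-\ln Q_X+M_\rho(X).\qquad\square$$

Lemma 8 shows that Lemma 1 is nearly tight for the weights $\xi_\ell$. This lets us bound averages along the winner's path as if each layer were reweighted by $\xi_\ell$.

**Lemma 9.** *Let $Y_\ell(x)$ be $\mathcal F_\ell$-measurable, and let $A>0$. Suppose that on $\{\ell\le\rho_x\}$,*
$$Y_\ell(x)\le A,\qquad\mathbb E_{\ell-1}[\xi_\ell(x)Y_\ell(x)]\le A/\sqrt n,\qquad\mathbb E_{\ell-1}[\xi_\ell(x)Y_\ell(x)^2]\le A.$$
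*Then $\mathbb E\sum_{\ell\le\rho}Y_\ell(X)\le C_A\,n^{3/4}$, where $C_A$ depends only on $A$ and $N$.*

*Proof.* Let $\gamma=n^{-1/4}$. On $\{\ell\le\rho_x\}$, in the notation of Lemma 7, we have $\mathbb E_{\ell-1}\xi_\ell(x)=1+d/2\le1+C/n$. The inequality $e^z\le1+z+e^Az^2/2$ for $z\le A$ then gives
$$\mathbb E_{\ell-1}\bigl[\xi_\ell(x)e^{\gamma Y_\ell(x)}\bigr]\le e^{C_A/\sqrt n}.$$
Apply Lemma 1 to $F_x=\prod_{\ell\le\rho_x}\xi_\ell(x)e^{\gamma Y_\ell(x)-C_A/\sqrt n}$. We get
$$\gamma\,\mathbb E\sum_{\ell\le\rho}Y_\ell(X)\le I-\mathbb E\ln L_\rho(X)+C_A\,\mathbb E\rho/\sqrt n.$$
By $I\le U$, Lemma 8 and (9), the right side is at most a constant times $\sqrt n$. $\square$

### D.2 Proof of Theorem 3

Let $Y_\ell(x)=\eta\ln\xi_\ell(x)-\ln(1+\frac34\varepsilon_\ell(x))$. The first and third hypotheses of Lemma 9 hold, because $0<\xi\le2$ and $\xi\ln^2\xi$ is bounded. We check the second.

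Write $\xi_\ell(x)Y_\ell(x)=f(h(G_\ell),\varepsilon_\ell(x))$. The function $f$ is Hölder continuous with exponent $\frac12$ in its first argument. Obtain $G'$ from $G_\ell$ by replacing $g_\ell(x)$ with an independent copy. On $\{\ell\le\rho_x\}$ we have $|G'-G_\ell|\le1/n$. Since $G'$ is conditionally independent of $\varepsilon_\ell(x)$,
$$\mathbb E_{\ell-1}[\xi_\ell(x)Y_\ell(x)]\le-\mathbb E_{\ell-1}\Phi(h(G'))+C/\sqrt n,$$
where
$$\Phi(z)=\frac{1+z}2\ln\frac74+\frac{1-z}2\ln\frac14-\frac\eta2\bigl[(1+z)\ln(1+z)+(1-z)\ln(1-z)\bigr].$$

The function $\Phi$ is concave. By the definition of $\eta$,
$$\Phi(\tfrac12)+\Phi(1)=\tfrac74\ln7-4\ln2-\tfrac34\eta\ln3=0.$$
Also $\Phi(1)=0.027\ldots$ and $\Phi(\frac34)=0.073\ldots$. Hence $\Phi\ge-\Phi(1)$ on $[\frac12,1]$, and $\Phi\ge\Phi(1)$ on $[\frac34,1]$.

By Lemma 5(a), both $h(G)$ and $h(1-G)$ lie in $[\frac12,1]$, and one of them lies in $[\frac34,1]$. So $\Phi(h(G))+\Phi(h(1-G))\ge0$ for every $G$. By symmetry, $\mathbb E_{\ell-1}\Phi(h(G'))\ge0$, which verifies the hypothesis.

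Now keep only the term $k=\rho$ of the prefix score. Lemmas 8 and 9, together with (9), give
$$\mathbb E\ln B_{3/4}(g(X))\ge\eta\,\mathbb E\ln L_\rho(X)-\mathbb E\sum_{\ell\le\rho}Y_\ell(X)-2\ln(\mathbb E\rho+2)\ge\eta U-Cn^{3/4}.\qquad\square$$

### D.3 Proof of Theorem 4

Let $j\to\infty$ and $K=\lceil3^je^{j^{2/3}}\rceil$. Give each of the tokens $1,\dots,K$ probability $N^{-j}$, and give the rest of the mass to token 0. This is possible for large $j$, because $N\ge4$. We have $\ln V=(1+o(1))\,j\ln3$.

Since $\pi(0)\le e^{-j^{2/3}}$, Theorem 1 and (4) give $w(0)\to0$. Thus $U\ge(1-o(1))\ln K$. Theorem 1 then shows that both $I$ and $U$ equal $(1+o(1))\ln V$. Theorem 3 gives the lower bound on $J$.

For the upper bound, fix a small $\delta>0$ and put $k=\lfloor\frac83(1-\delta)j\rfloor\le m$.

**Step 1: Token 0 dominates for $k$ layers.** The derivative of $\ln\frac{1+3^{1+\gamma}}4$ at $\gamma=0$ is $\frac34\ln3$. We can therefore fix $\gamma>0$ such that $\theta'=(1+\gamma)\theta\le1$ and
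$$\tfrac43(1-\delta)\ln\frac{1+3^{1+\gamma}}4<\gamma\ln3.\tag{10}$$
Let $S_\ell=\sum_{x\ne0}p_\ell(x)^{\theta'}\ge1-p_\ell(0)$. Then $\ln S_0=-\gamma j\ln3+o(j)$. Let $\zeta$ be the first $\ell$ with $S_\ell>j^{-2}$, with $\zeta=\infty$ if there is none.

We always have $R_1^{\theta'}\le3^{1+\gamma}$ and $R_0^{\theta'}\le1$. If $\ell\le\zeta$ and $g_\ell(0)=1$, then $1-G_\ell\le j^{-2}$, so $R_1^{\theta'}\le1+2j^{-2}$ and $R_0^{\theta'}\le j^{-2}$. On $\{\ell\le\zeta\}$, it follows that
$$\mathbb E[S_\ell\mid\mathcal F_{\ell-1},g_\ell(0)]\le a_{g_\ell(0)}S_{\ell-1},\qquad a_0=\frac{1+3^{1+\gamma}}2,\quad a_1=\frac{1+3j^{-2}}2.$$
Hence $S_{\ell\wedge\zeta}/\prod_{i\le\ell\wedge\zeta}a_{g_i(0)}$ is a nonnegative supermartingale. With probability at least $1-1/j$, it never exceeds $jS_0$.

By Hoeffding's inequality, with probability $1-o(1)$,
$$\max_{\ell\le k}\sum_{i\le\ell}\ln a_{g_i(0)}\le\frac k2\ln\frac{1+3^{1+\gamma}}4+o(j).$$
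On these two events, (10) makes $S_{k\wedge\zeta}$ exponentially small in $j$, which forces $\zeta>k$. We conclude that, with probability $1-o(1)$,
$$X\ne0\quad\text{and}\quad1-p_\ell(0)\le j^{-2}\ \text{ for all }\ell\le k.\tag{11}$$

**Step 2: The bits of token 0 carry evidence.** Define
$$\psi(1,1)=\tfrac87,\qquad\psi(1,0)=\tfrac67,\qquad\psi(0,0)=2-\delta,\qquad\psi(0,1)=\delta,$$
and $\mu_\delta=\frac12\ln\frac87+\frac38\ln\frac67+\frac18\ln(2-\delta)$. As $\delta\to0$,
$$\mu_\delta\to\tfrac38\ln3-\tfrac78\ln7+2\ln2=\tfrac38(1-\eta)\ln3>0.$$
We take $\delta$ small enough that $\mu_\delta>0$.

Let $\chi_\ell(x)$ be the indicator that $x\ne0$ and $1-p_{\ell-1}(0)\le j^{-2}$. Put
$$Y_\ell(x)=\chi_\ell(x)\bigl[\mu_\delta-\ln\psi(g_\ell(x),g_\ell(0))\bigr].$$
When $\chi_\ell(x)=1$, we have $h(G_\ell)=h(g_\ell(0))+O(j^{-2})$. After weighting by $\xi_\ell(x)$, the pairs $(g_\ell(x),g_\ell(0))=(1,1),(1,0),(0,0),(0,1)$ therefore have masses $\frac12,\frac38,\frac18,0$, up to $O(j^{-2})$. Thus $\mathbb E_{\ell-1}[\xi_\ell(x)Y_\ell(x)]=O(j^{-2})$.

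Since $Y$ is bounded and $n=\Theta(j)$, Lemma 9 gives $\mathbb E\sum_{\ell\le\rho}Y_\ell(X)\le o(j)$. On the event (11), for large $j$, we have $\rho\ge k$ and $\chi_\ell(X)=1$ for all $\ell\le k$. Hence
$$\mathbb E\sum_{\ell\le\rho}\chi_\ell(X)\ln\psi(g_\ell(X),g_\ell(0))\ge\mu_\delta k-o(j).\tag{12}$$

**Step 3: No score can read this evidence.** For any normalized score $B$, put
$$F_x=B(x,g(x))\prod_{\ell\le\rho_x}\psi(g_\ell(x),g_\ell(0))^{\chi_\ell(x)}.$$
The function $\psi$ averages to 1 over its second argument. Given $g(x)$ and $\mathcal F_{\ell-1}$, the $\ell$-th factor therefore has mean 1. So $\mathbb EF_x\le1$.

Lemma 1 and (12) give
$$J\le I-\mu_\delta k+o(j)\le\bigl[\ln3-\tfrac83(1-\delta)\mu_\delta\bigr]\,j+o(j).$$
As $\delta\to0$, the bracket tends to $\eta\ln3$. None of the estimates depends on $m$. $\square$

### D.4 Proof of Theorem 5

For $N=2$, the process $p_\ell$ is a martingale. Hence $w_\ell=p_\ell$ and $J\le I\le H(p)$.

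Here let $\rho_x$ be the first $\ell$ with $p_\ell(x)\ge\frac12$, or $m$ if there is none, and let $\rho=\rho_X$. Lemma 4(b) gives $\mathbb E\rho\le128H(p)$.

Put $r_\ell(x)=1+g_\ell(x)-G_\ell$ and $r'_\ell(x)=\frac12+g_\ell(x)$. Both have conditional mean 1, and $r'\ge\frac12$. Using $\ln z\le z-1$,
$$\mathbb E_{\ell-1}\Bigl[r_\ell(x)\ln\frac{r_\ell(x)}{r'_\ell(x)}\Bigr]\le2\,\mathbb E_{\ell-1}(G_\ell-\tfrac12)^2=\frac12\sum_yp_{\ell-1}(y)^2.$$
For every $y$, the tokens $x$ with $p_{\ell-1}(x)<\frac12$ have total mass at most $2(1-p_{\ell-1}(y))$. Since $\mathbb P(X=x\mid\mathcal F_\ell)=p_{\ell-1}(x)r_\ell(x)$, we obtain
$$\mathbb E\sum_{\ell\le\rho}\ln\frac{r_\ell(X)}{r'_\ell(X)}\le\sum_{\ell,y}\mathbb E\bigl[p_{\ell-1}(y)^2(1-p_{\ell-1}(y))\bigr]\le24.$$
The last step is Lemma 2, combined with the two bounds
$$1-p_\ell(y)\le2(1-p_{\ell-1}(y)),\qquad\mathbb E_{\ell-1}(p_\ell(y)-p_{\ell-1}(y))^2\ge\tfrac14\,p_{\ell-1}(y)^2(1-p_{\ell-1}(y))^2.$$

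Next, either $p_\rho(X)\ge\frac12$ or $\rho=m$. So Lemma 4(c) gives
$$\mathbb E\sum_{\ell\le\rho}\ln r_\ell(X)=H(p)+\mathbb E\ln p_\rho(X)\ge H(p)-\ln2-\mathbb EH(p_m)\ge H(p)-4.$$
Keeping only the term $k=\rho$ of the prefix score,
$$\mathbb E\ln B_{1/2}(g(X))\ge H(p)-28-2\ln(128H(p)+2)\ge H(p)-2\ln(1+H(p))-38.\qquad\square$$

### D.5 Proof of Corollary 3

Take $p$ from D.3. As $\tau'$ decreases from $\tau$ to 0, the mass $\pi_{\tau'}(0)$ increases continuously from $\pi(0)$ to 1. Choose $\tau'$ with $\pi_{\tau'}(0)=\max\{w(0),\pi(0)\}=o(1)$.

Under $p$, the tail tokens are equally likely and less likely than token 0. So the log-perplexity of $\pi_{\tau'}$ is at most that of $w$. Also $H(\pi_{\tau'})=(1-o(1))\ln V$. Apply Theorem 5 to $\pi_{\tau'}$ and compare with Theorem 4. $\square$

### D.6 Proof of Corollary 4

Theorems 1 and 3 hold trivially in a context with only one possible token, so they apply in every context. The evidence in a context is at most the conditional entropy of the output. The first claim therefore follows from Theorem 1, the chain rules for KL divergence and entropy, and Jensen's inequality.

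On unwatermarked text, the product of the scores has mean at most 1. Markov's inequality bounds the FPR by $\alpha$.

On watermarked text, Theorem 3 and $I\le U$ show that the $t$-th log-score has conditional mean at least $\eta U_t-C(1+U_t^{3/4})$. It takes values in $[-\ln2,\ m\ln\frac74]$, an interval of length at most $m$. By the Azuma–Hoeffding inequality, the sum of the log-scores falls more than $m\sqrt{T\ln(1/\delta)}$ below the sum of their conditional means with probability at most $\delta$. $\square$
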